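# The Complexity of Clauses over Strings Modulo Idempotency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability of clauses over strings is undecidable, but it becomes decidable if the idempotency law $xx\approx x$ is built in. This paper shows that the resulting problem is EXPSPACE-complete when the alphabet is part of the input. The lower bound holds for a set of equations with one negative literal, so the uniform word problem for finitely presented idempotent monoids is EXPSPACE-complete. The paper also classifies every fixed finite set of identities that strictly strengthens idempotency without collapsing all strings. Satisfiability is then NP-complete if the identities imply commutativity, and PSPACE-complete otherwise.

## 1 Introduction

A clause over strings is a disjunction of equations and negated equations between strings. Kim [7] gave a superposition calculus for such clauses and proposed extending it with built-in equational theories, among them commutativity and idempotency. Each of these two theories makes satisfiability decidable, so one can ask what any calculus for it must cost. For commutativity, the answer is exponential space, by a theorem of Mayr and Meyer [9]. This paper answers the question for idempotency and for all of its finite extensions.

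Idempotency says that $ww\approx w$ for every string $w$. It allows an equation to act on a string in which neither of its sides occurs. For example, consider the clauses 1: $ca\approx d$ and 2: $abc\not\approx abdbc$. They are satisfiable, because both sides of 2 are irreducible by the convergent system $\{ca\to d\}$. Modulo idempotency they are contradictory:
$$abc\;\approx\;abcabc\;\approx\;abdbc.$$

Known results might suggest that the problem is easy. Without further equations, equality modulo idempotency can be tested in polynomial time [12], and even unification is in NP [8]. Idempotency also breaks the usual encodings of machines. It can duplicate a state symbol, and removing a letter from a stack can expose a letter that was never stored at that place.

This paper shows that the problem is nevertheless EXPSPACE-complete, and that every proper strengthening of idempotency brings it into PSPACE. More precisely, fix a finite set $\mathcal E$ of identities that contains $xx\approx x$ and does not collapse all strings, and let the alphabet be part of the input. Theorem 13 gives the following classification.

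| Built-in identities $\mathcal E$ | Word problem | Satisfiability of clauses |
|---|---|---|
| equivalent to idempotency | EXPSPACE-complete | EXPSPACE-complete |
| stronger, not implying commutativity | PSPACE-complete | PSPACE-complete |
| implying commutativity | in P | NP-complete |

The main construction stores a tape of length $2^n$ as a binary tree and moves it repeatedly from one stack to another. Idempotency causes errors during a transfer, and the construction does not try to prevent them. Instead, it assigns a tape to every pair of stacks, however corrupted, so that neither a transfer step nor an idempotency step changes the tape (Lemma 7).

## 2 Preliminaries

We use the notation of [7]. The set of strings over a finite alphabet $\Sigma$ is $\Sigma^*$, and $\lambda$ is the empty string. The reversal of $w$ is $w^{\mathrm{rev}}$. A *literal* is $s\approx t$ or $s\not\approx t$ with $s,t\in\Sigma^*$, and a *clause* is a finite disjunction of literals.

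An *identity* is an equation between strings of variables. Its *instances* are obtained by substituting arbitrary strings, including $\lambda$, for the variables. For a set $\mathcal E$ of identities, $\sim_{\mathcal E}$ is the least congruence on $\Sigma^*$ containing their instances. We say that $\mathcal E$ *implies* the identity $u\approx v$ if $u\sim_{\mathcal E}v$ when the variables are regarded as letters. We put $\mathsf I:=\{xx\approx x\}$ and write $\sim$ for $\sim_{\mathsf I}$. A semigroup satisfying $\mathsf I$ is called a *band*.

**Definition 1.** An *$\mathcal E$-model* of a set of clauses is a congruence on $\Sigma^*$ that contains $\sim_{\mathcal E}$ and makes some literal of each clause true.

(i) $\mathrm{SAT}(\mathcal E)$ asks, given $\Sigma$ and a finite set $S$ of clauses, whether $S$ has an $\mathcal E$-model.

(ii) $\mathrm{WP}(\mathcal E)$ asks, given $\Sigma$, a finite set $R$ of equations and strings $s,t$, whether $s\approx t$ holds in every $\mathcal E$-model of $R$. If so, we write $R\models_{\mathcal E}s\approx t$.

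Thus $R\models_{\mathcal E}s\approx t$ if and only if $R\cup\{s\not\approx t\}$ has no $\mathcal E$-model. Equivalently, there is an *equational derivation* from $s$ to $t$. This is a sequence of replacements $xuy\leftrightarrow xvy$, where $u\approx v$ belongs to $R$ or is an instance of an identity in $\mathcal E$.

The Herbrand interpretations of [7] are left congruences $\rho$. A positive literal is evaluated with arbitrary suffixes appended, and a negative literal without a suffix. This gives the same notion of satisfiability. Indeed, a congruence model is a Herbrand model, and a Herbrand model $\rho$ yields the congruence model $\{(s,t): sw\mathrel{\rho}tw\text{ for all }w\}$.

Hardness always refers to polynomial-time many-one reductions. The following elementary lemma is the only property of $\sim$ needed for the main lower bound.

**Lemma 2.** *Let $x\sim y$.*

*(i) The strings $x$ and $y$ contain the same letters. If nonempty, they have the same first letter and the same last letter.*

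*(ii) For every homomorphism $\pi$ between free monoids, $\pi(x)\sim\pi(y)$.*

*(iii) For $A\subseteq\Sigma$, the longest prefixes of $x$ and $y$ containing no letter of $A$ are $\sim$-equivalent. The same holds for suffixes.*

*Proof.* It suffices to consider $x=uwwv$ and $y=uwv$, for which (i) and (ii) are clear. If $uw$ contains a letter of $A$, the two prefixes in (iii) are equal. Otherwise they are $uwwv'$ and $uwv'$ for a prefix $v'$ of $v$. Suffixes are symmetric. ∎

## 3 Decision Procedures

The upper bounds follow from known normal forms and a search among short strings.

**Lemma 3.** *Let $\mathcal E$ be finite, and let $f$ be a polynomial or the function $k\mapsto2^{k+1}$. Suppose that each $\Sigma^*$ carries a congruence $\equiv$ contained in $\sim_{\mathcal E}$ such that $\equiv$ is decidable in polynomial space, uniformly in $\Sigma$, and every $\equiv$-class contains a string of length at most $f(|\Sigma|)$. Then $\mathrm{WP}(\mathcal E)$ and $\mathrm{SAT}(\mathcal E)$ are decidable in space polynomial in the input size and $f(|\Sigma|)$.*

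*Proof.* Call a string *short* if its length is at most $f(|\Sigma|)$. Join short strings $w,w'$ by an edge if $w\equiv w'$. Also join them if $w\equiv xuy$ and $w'\equiv xvy$, where $x,y$ are short and $u\approx v$ either belongs to $R$ or is obtained from an identity in $\mathcal E$ by substituting short strings.

Every edge is a consequence of $R$ modulo $\mathcal E$. Conversely, in each step of an equational derivation, the contexts and the substituted strings can be replaced by short representatives without changing the $\equiv$-classes of the two sides. Hence $R\models_{\mathcal E}s\approx t$ if and only if short representatives of $s$ and $t$ are connected. A path can be guessed one vertex at a time, so Savitch's theorem [13] gives the bound for $\mathrm{WP}(\mathcal E)$.

Now let $\theta$ be an $\mathcal E$-model of $S$. Let $R$ consist of the equations that occur in $S$, with either sign, and are true in $\theta$. The least $\mathcal E$-model of $R$ contains $R$ and is contained in $\theta$. It therefore agrees with $\theta$ on every literal of $S$. To decide $\mathrm{SAT}(\mathcal E)$, we try all sets $R$ of equations occurring in $S$ and evaluate the literals using $\mathrm{WP}(\mathcal E)$. ∎

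For $w\ne\lambda$, write $\mathrm{pre}(w)\,\sigma(w)$ for the shortest prefix containing all letters of $w$, where $\sigma(w)$ is a letter. Dually, write $\tau(w)\,\mathrm{suf}(w)$ for the shortest such suffix. We use two published results.

**(GR)** (Green and Rees [4]; see [1, Theorem 2.3].) Nonempty strings $w,w'$ satisfy $w\sim w'$ if and only if $\sigma(w)=\sigma(w')$, $\tau(w)=\tau(w')$, $\mathrm{pre}(w)\sim\mathrm{pre}(w')$ and $\mathrm{suf}(w)\sim\mathrm{suf}(w')$.

**(GP)** (Gerhard and Petrich [2, 3]; see also [16, Section 2].) Put $h_m(\lambda):=\lambda$. For $w\neq\lambda$, let $h_2(w)$ be the first letter of $w$, and let
$$h_m(w):=h_m(\mathrm{pre}(w))\;\sigma(w)\;h_{m-1}(w^{\mathrm{rev}})^{\mathrm{rev}}\qquad(m\ge3).$$
For $m\ge3$, the identities $u\approx v$ between nonempty strings with $h_m(u)=h_m(v)$ are exactly the identities of a variety $\mathbf V_m$ of bands, and they include $w\approx h_m(w)$. Every variety of bands other than the variety of all bands is contained in some $\mathbf V_m$.

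**Lemma 4.** *(i) $\mathrm{WP}(\mathsf I)$ and $\mathrm{SAT}(\mathsf I)$ are in EXPSPACE.*

*(ii) If $\mathcal E\supseteq\mathsf I$ is finite and contains an identity not implied by $\mathsf I$, then $\mathrm{WP}(\mathcal E)$ and $\mathrm{SAT}(\mathcal E)$ are in PSPACE.*

*Proof.* (i) By (GR), $w\sim\mathrm{pre}(w)\sigma(w)\tau(w)\mathrm{suf}(w)$. By induction, every string over $k$ letters is equivalent to one of length at most $2^{k+1}-2$. The recursion in (GR) has depth at most $k$, so it decides $\sim$ in polynomial space. Lemma 3 applies with $\sim$ as $\equiv$.

(ii) Let $u\approx v$ be an identity in $\mathcal E$ with $u\not\sim v$. If one side is empty, then $\mathcal E$ implies $x\approx\lambda$ and only the trivial monoid satisfies $\mathcal E$. Otherwise $u\approx v$ defines a proper variety of bands. In both cases, all monoids satisfying $\mathcal E$ belong to one $\mathbf V_m$.

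Define $w\equiv w'$ by $h_m(w)=h_m(w')$. By (GP), this is a congruence contained in $\sim_{\mathcal E}$, and $w\equiv h_m(w)$. On a string over $k$ letters, unfolding $h_m$ produces at most $k$ letters and at most $k$ calls to $h_{m-1}$. For fixed $m$, the string $h_m(w)$ thus has length polynomial in $k$ and is computable in polynomial time. Lemma 3 applies again. ∎

## 4 Simulating Exponential Space

### 4.1 Cyclic Machines

A *cyclic machine* $M$ has a finite set $Q$ of states containing $q_0$ and $q_f$, a finite alphabet $D$ containing a blank $\flat$, and a function $\delta:(Q\setminus\{q_f\})\times D\to Q\times D$. Given $n$, a *configuration* is a pair $(q,v)$ with $q\in Q$ and $v\in D^{2^n+1}$. A step has the form
$$(q,aw)\vdash(q',wa')\qquad\text{where }\delta(q,a)=(q',a').$$
We say that $M$ *accepts* $n$ if $(q_0,\flat^{2^n+1})\vdash^*(q_f,\flat^{2^n+1})$.

Deciding acceptance, given $M$ and $n$ in unary, is EXPSPACE-hard by the usual simulation of a tape by a queue. Given a deterministic Turing machine and an input on which it uses fewer than $2^n$ cells, the cyclic machine first writes an end marker and the input. Keeping a window of three cells in its state, it then updates the Turing machine configuration once per revolution. If the Turing machine accepts, it erases its string and enters $q_f$.

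Call a configuration *accepting* if it leads to $(q_f,\flat^{2^n+1})$. Since $\delta$ is a function and there is no step from $q_f$,
$$C\vdash C'\quad\text{implies}\quad(C\text{ is accepting}\iff C'\text{ is accepting}).\tag{1}$$

### 4.2 Sweeps and Their Invariant

Let $\Gamma_k:=D\cup\{\#_1,\dots,\#_k\}$. The letters of $D$ have *level* $0$, and $\#_j$ has level $j$. We encode a string of length $2^k$ over $D$ by putting $\mathrm{code}(a):=a$ for $a\in D$ and
$$\mathrm{code}(vw):=\mathrm{code}(v)\,\#_k\,\mathrm{code}(w)\qquad(|v|=|w|=2^{k-1}).$$
For instance, $\mathrm{code}(abcd)=a\#_1b\#_2c\#_1d$. The level of the $i$-th letter of a code is the exponent $\nu(i)$ of $2$ in $i$. Also, $\mathrm{code}(w^{\mathrm{rev}})=\mathrm{code}(w)^{\mathrm{rev}}$.

**Definition 5.** A *$k$-snapshot* is a tuple $(\ell,\beta,r,c)$. Here $\ell,r\in\Gamma_k^*$ are stacks with their tops on the right, $\beta\in D\cup\{\lambda\}$ is a buffer, and $c=c_k\cdots c_0$ is a counter of $k+1$ bits. The *moves* are
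$$
\begin{aligned}
(\mathrm M_0)\quad&(\ell,\ \beta,\ rb,\ \gamma0)\ \to\ (\ell a,\ \beta',\ r,\ \gamma1)&&\text{if }a,b\in D\text{ and }\beta b=a\beta',\\
(\mathrm M_j)\quad&(\ell,\ \beta,\ r\#_j,\ \gamma01^j)\ \to\ (\ell\#_j,\ \beta,\ r,\ \gamma10^j)&&\text{if }1\le j\le k,
\end{aligned}
$$
where $\gamma$ denotes the remaining bits.

Every move increments the counter, and the increment from $i-1$ to $i$ transfers a letter of level $\nu(i)$. Therefore, whenever $w,w'\in D^{2^k}$ and $\beta w=w'\beta'$, we have a *sweep*
$$(\lambda,\ \beta,\ \mathrm{code}(w^{\mathrm{rev}}),\ 0^{k+1})\ \to^*\ (\mathrm{code}(w'),\ \beta',\ \lambda,\ 1^{k+1}).\tag{2}$$
With an empty buffer a sweep copies the tape. With a nonempty buffer it shifts the tape by one cell.

**Example 1.** Let $k=1$ and $\beta=\lambda$. A sweep starting with $r=a\#_1b$ should produce $\ell=b\#_1a$. However, $a\#_1b\sim a\#_1b\#_1b$, and
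$$(\lambda,\lambda,a\#_1b\#_1b,00)\to(b,\lambda,a\#_1b\#_1,01)\to(b\#_1,\lambda,a\#_1b,10)\to(b\#_1b,\lambda,a\#_1,11).$$
The counter has finished, and $\ell$ holds a well-formed code of the wrong tape. The missing letter $a$ is still available in front of the *first* separator of $r$.

The invariant applies this last observation at every level. For $k\ge1$, let $\alpha_k(x)$ be the longest prefix, and $\omega_k(x)$ the longest suffix, of $x$ that does not contain $\#_k$.

**Definition 6.** For $k\ge1$, write $H:=2^{k-1}$.

(i) We define $\mathrm{dec}_k:\Gamma_k^*\to D^{2^k}$. Let $\mathrm{dec}_0(x)$ be the last letter of $\flat x$. For $k\ge1$, let
$$
\mathrm{dec}_k(x):=\begin{cases}\mathrm{dec}_{k-1}(\alpha_k(x))\ \mathrm{dec}_{k-1}(\omega_k(x))&\text{if }\#_k\text{ occurs in }x,\\ \flat^{H}\ \mathrm{dec}_{k-1}(x)&\text{otherwise.}\end{cases}
$$

(ii) We define the *value* $\mathrm{val}_k(\ell,\beta,r,c)\in D^{2^k+|\beta|}$ of a $k$-snapshot. Let
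$$\mathrm{val}_0(\ell,\beta,r,0):=\beta\,\mathrm{dec}_0(r),\qquad\mathrm{val}_0(\ell,\beta,r,1):=\mathrm{dec}_0(\ell)\,\beta.$$
For $k\ge1$, let $v$ be the value of the *inner snapshot* $(\omega_k(\ell),\beta,\omega_k(r),c_{k-1}\cdots c_0)$, which is a $(k-1)$-snapshot. The value of $(\ell,\beta,r,c)$ is obtained in three steps.

1. Take $v\,\flat^H$ if $c_k=0$, and $\flat^H v$ if $c_k=1$.
2. If $\#_k$ occurs in $\ell$, overwrite the first $H$ letters with $\mathrm{dec}_{k-1}(\alpha_k(\ell))$.
3. If $\#_k$ occurs in $r$, overwrite the last $H$ letters with $\mathrm{dec}_{k-1}(\alpha_k(r))^{\mathrm{rev}}$.

Note that $\mathrm{dec}_k(\mathrm{code}(w))=w$ for $w\in D^{2^k}$. The next lemma applies to all snapshots, with no assumption that the stacks are well formed.

**Lemma 7.** *(i) If $\ell\sim\ell'$ and $r\sim r'$, then $\mathrm{val}_k(\ell,\beta,r,c)=\mathrm{val}_k(\ell',\beta,r',c)$.*

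*(ii) $\mathrm{val}_k(\lambda,\beta,r,0^{k+1})=\beta\,\mathrm{dec}_k(r)^{\mathrm{rev}}$ and $\mathrm{val}_k(\ell,\beta,\lambda,1^{k+1})=\mathrm{dec}_k(\ell)\,\beta$.*

*(iii) Every move preserves $\mathrm{val}_k$.*

*Proof.* Each part is proved by induction on $k$.

(i) The definitions use the stacks only through last letters, occurrences of $\#_k$, and the maps $\alpha_k$ and $\omega_k$. All of these respect $\sim$ by Lemma 2. Hence so do $\mathrm{dec}_k$ and $\mathrm{val}_k$.

(ii) For $k=0$ this is the definition. Let $k\geq1$. The inner snapshot of $(\lambda,\beta,r,0^{k+1})$ has value $\beta\,\mathrm{dec}_{k-1}(\omega_k(r))^{\mathrm{rev}}$ by the induction hypothesis. Steps 1–3 append $\mathrm{dec}_{k-1}(\alpha_k(r))^{\mathrm{rev}}$ if $\#_k$ occurs in $r$, and $\flat^H$ otherwise. The result is $\beta\,\mathrm{dec}_k(r)^{\mathrm{rev}}$.

Likewise, the inner snapshot of $(\ell,\beta,\lambda,1^{k+1})$ has value $\mathrm{dec}_{k-1}(\omega_k(\ell))\,\beta$. Steps 1–3 prepend $\mathrm{dec}_{k-1}(\alpha_k(\ell))$ if $\#_k$ occurs in $\ell$, and $\flat^H$ otherwise. The result is $\mathrm{dec}_k(\ell)\,\beta$.

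(iii) For $k=0$, the values before and after $(\mathrm M_0)$ are $\beta b$ and $a\beta'$, which are equal. Let $k\ge1$, and consider a move $(\mathrm M_j)$.

(iii.1) Suppose that $j<k$. The move removes and appends letters other than $\#_k$, so the inner snapshots are related by a move $(\mathrm M_j)$. They have the same value by the induction hypothesis. The bit $c_k$ is unchanged. For each stack, the move changes neither whether $\#_k$ occurs nor, if it occurs, the prefix before its first occurrence. Steps 1–3 therefore give the same result.

(iii.2) Suppose that $j=k$, so that the move is
$$(\ell,\beta,r\#_k,01^k)\ \to\ (\ell\#_k,\beta,r,10^k).$$
We show that both snapshots have the value
$$\mathrm{dec}_{k-1}(\alpha_k(\ell))\ \beta\ \mathrm{dec}_{k-1}(\alpha_k(r))^{\mathrm{rev}}.\tag{3}$$

On the left, the inner snapshot is $(\omega_k(\ell),\beta,\lambda,1^k)$. By (ii), Step 1 gives $\mathrm{dec}_{k-1}(\omega_k(\ell))\,\beta\,\flat^H$. If $\#_k$ occurs in $\ell$, Step 2 produces the first factor of (3). Otherwise that factor is already present, since $\omega_k(\ell)=\ell=\alpha_k(\ell)$. Step 3 applies and produces the last factor, since $\alpha_k(r\#_k)=\alpha_k(r)$.

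On the right, the inner snapshot is $(\lambda,\beta,\omega_k(r),0^k)$. By (ii), Step 1 gives $\flat^H\beta\,\mathrm{dec}_{k-1}(\omega_k(r))^{\mathrm{rev}}$. Step 2 applies and produces the first factor of (3), since $\alpha_k(\ell\#_k)=\alpha_k(\ell)$. The last factor is produced by Step 3 if $\#_k$ occurs in $r$. Otherwise it is already present, since $\omega_k(r)=r=\alpha_k(r)$. ∎

### 4.3 The Equations

Fix $M$ and $n$, and use $\#:=\#_{n+1}$ as a bottom marker for the stacks. The alphabet $\Sigma$ has three kinds of letters.

- The *storage letters* form $n+3$ disjoint *tracks*: $\Gamma_{n+1}$, a barred copy $\overline{\Gamma}_{n+1}$, and $\{0_k,1_k\}$ for each $0\le k\le n$.
- The *control letters* are $[q,a]$ and $\langle q,a\rangle$ for $q\in Q$ and $a\in D$. The *buffer* of $[q,a]$ is $a$, and the buffer of $\langle q,a\rangle$ is $\lambda$.
- The *abbreviations* are $e_0,\dots,e_n$.

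For a bit string $c=c_k\cdots c_0$, put $\widehat c:=(c_k)_k\cdots(c_0)_0$. Let $Z:=\widehat{0^{n+1}}$ and $U:=\widehat{1^{n+1}}$. The set $R$ consists of the following equations, where $a,b\in D$, $q\in Q$, $1\le j\le n$, and $p$ ranges over the control letters.

$$
\begin{aligned}
(\mathrm E1)\quad& gg'\approx g'g\quad\text{for storage letters }g,g'\text{ on different tracks},\\
(\mathrm E2)\quad& e_0\approx\overline\flat,\qquad e_j\approx e_{j-1}\,\overline{\#}_j\,e_{j-1},\\
(\mathrm E3)\quad& \overline b\,0_0\,[q,a]\approx a\,1_0\,[q,b],\qquad \overline b\,0_0\,\langle q,a\rangle\approx b\,1_0\,\langle q,a\rangle,\\
(\mathrm E4)\quad& \overline{\#}_j\,\widehat{01^j}\,p\approx\#_j\,\widehat{10^j}\,p,\\
(\mathrm E5)\quad& \#\,Z\,[q,a]\approx\#\,Z\,\langle q',a'\rangle\quad\text{if }\delta(q,a)=(q',a'),\\
(\mathrm E6)\quad& \overline{\#}\,U\,\langle q,a\rangle\approx\overline{\#}\,U\,[q,a].
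\end{aligned}
$$

Finally, let
$$s:=\#\,\overline{\#}\,e_n\,Z\,[q_0,\flat],\qquad t:=\#\,\overline{\#}\,e_n\,Z\,[q_f,\flat].$$
The instance $(\Sigma,R,s,t)$ is computable in time polynomial in $n$ and the size of $M$.

**Lemma 8.** *(i) If $M$ accepts $n$, then $R\models_{\emptyset}s\approx t$.*

*(ii) If $R\models_{\mathsf I}s\approx t$, then $M$ accepts $n$. Moreover, every equational derivation from $s$ to $t$ modulo $\mathsf I$ applies (E5) at least as many times as the accepting run has steps.*

*Proof.* (i) Represent an $n$-snapshot $(\ell,\beta,r,c)$ by $\#\ell\,\overline{\#}\,\overline r\,\widehat c\,p$, where the control letter $p$ has buffer $\beta$. By (E1), the tops of the stacks and any of the bits can be moved next to $p$. Hence (E3) and (E4) perform the moves of Definition 5.

Represent a configuration by
$$W(q,aw):=\#\,\overline{\#}\ \overline{\mathrm{code}(w^{\mathrm{rev}})}\ Z\,[q,a].$$
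Suppose that $\delta(q,a)=(q',a')$, and write $wa'=bw'$ with $b\in D$. Using (E1) freely, we obtain
$$
\begin{aligned}
W(q,aw)&\approx\#\,\overline{\#}\ \overline{\mathrm{code}(w^{\mathrm{rev}})}\ Z\,\langle q',a'\rangle&&\text{by (E5)}\\
&\approx\#\,\mathrm{code}(w)\,\overline{\#}\,U\,\langle q',a'\rangle&&\text{by (2) with }\beta=\lambda\\
&\approx\#\,\mathrm{code}(w)\,\overline{\#}\,U\,[q',a']&&\text{by (E6)}\\
&\approx W(q',bw')&&\text{by (2) with }\beta=b,\text{ read backwards.}
\end{aligned}
$$
Thus $R$ simulates every step of $M$. By (E2), $s$ and $t$ are equivalent to the representations of the initial and the final configuration.

(ii) We assign a configuration $\mathrm{conf}(z)$ to every string $z$ that contains a control letter. Every string in a derivation from $s$ is of this kind.

First replace each $e_k$ in $z$ by $\overline{\mathrm{code}(\flat^{2^k})}$. Let $p$ be the first control letter of the result, $\beta$ its buffer, and $x$ the prefix before it. Define an $n$-snapshot as follows.

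- To obtain $\ell$, project $x$ onto $\Gamma_{n+1}$ and apply $\omega_{n+1}$.
- To obtain $r$, project $x$ onto $\overline\Gamma_{n+1}$, remove the bars and apply $\omega_{n+1}$.
- Let $c_k$ be the bit of the last letter of $x$ on the track $\{0_k,1_k\}$, or $0$ if there is none.

With $v:=\mathrm{val}_n(\ell,\beta,r,c)$, put
$$\mathrm{conf}(z):=\begin{cases}(q,v)&\text{if }p=[q,a],\\(q,va)&\text{if }p=\langle q,a\rangle.\end{cases}$$

By Lemma 2, an idempotency step preserves $p$, $c$ and the $\sim$-classes of $\ell$ and $r$. It therefore preserves $\mathrm{conf}$ by Lemma 7(i). An application of (E1) preserves $p$ and the projections of $x$ onto the tracks. The two sides of an equation (E2) have the same expansion. So these steps also preserve $\mathrm{conf}$.

Each side of an equation (E3)–(E6) has exactly one control letter, at its right end. If such an equation is applied to the right of another control letter, then $p$ and $x$ do not change. Otherwise there are three cases.

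(ii.1) For (E3) and (E4), the two snapshots are related by a move, so $v$ is unchanged by Lemma 7(iii). The state $q$ and the type of the control letter are unchanged, and a control letter $\langle q,a\rangle$ keeps its letter $a$. Hence $\mathrm{conf}$ is unchanged.

(ii.2) For (E6), both snapshots have $r=\lambda$, $c=1^{n+1}$ and the same $\ell$. By Lemma 7(ii), both configurations are $(q,\mathrm{dec}_n(\ell)\,a)$.

(ii.3) For (E5), both snapshots have $\ell=\lambda$, $c=0^{n+1}$ and the same $r$. Put $w:=\mathrm{dec}_n(r)^{\mathrm{rev}}$. By Lemma 7(ii), the two configurations are $(q,aw)$ and $(q',wa')$, which are related by one step of $M$.

Thus only (E5) can change $\mathrm{conf}$, and it does so by one step of $M$, forwards or backwards. By Lemma 7(ii), $\mathrm{conf}(s)$ is the initial configuration and $\mathrm{conf}(t)$ is the final one. By (1), all configurations along the derivation are accepting, so $M$ accepts $n$. Each application of (E5) changes the number of steps remaining to the final configuration by at most one, which proves the last assertion. ∎

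**Theorem 9.** *$\mathrm{WP}(\mathsf I)$ and $\mathrm{SAT}(\mathsf I)$ are EXPSPACE-complete. Moreover, $\mathrm{WP}(\mathcal E)$ and $\mathrm{SAT}(\mathcal E)$ are EXPSPACE-hard for every set $\mathcal E$ of identities implied by $\mathsf I$.*

*Proof.* For such an $\mathcal E$, Lemma 8 shows that $M$ accepts $n$ if and only if $R\models_{\mathcal E}s\approx t$. This holds if and only if $R\cup\{s\not\approx t\}$ has no $\mathcal E$-model. Since EXPSPACE is closed under complement, both problems are hard. The upper bounds for $\mathsf I$ are given by Lemma 4(i). ∎

No equation in the reduction has an empty side. The uniform word problem is therefore also EXPSPACE-complete for bands presented as semigroups.

**Corollary 10.** *(i) There is an $\varepsilon>0$ such that no algorithm decides $\mathrm{WP}(\mathsf I)$ in space $O(2^{m^\varepsilon})$ on inputs of size $m$.*

*(ii) There are positive instances of $\mathrm{WP}(\mathsf I)$ with $O(n)$ letters and total length $O(n^2)$ for which every equational derivation applies the given equations at least $2^{2^n}$ times and contains a string of length $\Omega(2^n/\log n)$.*

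*Proof.* (i) By the space hierarchy theorem, some language in EXPSPACE cannot be decided in space $O(2^m)$. Its reduction to $\mathrm{WP}(\mathsf I)$ has output size at most $m^d$ for some $d$ and all large $m$. Take $\varepsilon:=1/d$.

(ii) Fix a cyclic machine that marks one cell and uses the other $2^n$ cells as a binary counter. It increments the counter once per revolution, and on overflow it erases the mark and stops. Its run has at least $2^{2^n}$ steps, so Lemma 8 gives the bound on the number of applications. By the proof of that lemma, a derivation passes through at least $2^{2^n}$ distinct configurations. It thus contains that many distinct strings over $O(n)$ letters, which gives the bound on the length. ∎

## 5 Further Identities

We now show that the bound of Lemma 4(ii) is optimal unless the identities imply commutativity. Let $\mathrm{ini}(w)$ be the string obtained from $w$ by keeping only the first occurrence of each letter. Call $\mathcal E$ *left regular* if $\mathrm{ini}(u)=\mathrm{ini}(v)$ for every identity $u\approx v$ in $\mathcal E$. In that case, $w\sim_{\mathcal E}w'$ implies $\mathrm{ini}(w)=\mathrm{ini}(w')$, because a repeated variable contributes no first occurrence to an instance. The next lemma is well known, and we include its short proof.

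**Lemma 11.** *If $\mathcal E\supseteq\mathsf I$ does not imply $xy\approx yx$, then $\mathcal E$ is left regular, or becomes so when all its strings are reversed.*

*Proof.* The two sides of each identity contain the same variables. Otherwise, erasing all variables but one would give $x\approx\lambda$, and hence commutativity.

Suppose that $\mathrm{ini}(u)\ne\mathrm{ini}(v)$ for some $u\approx v$ in $\mathcal E$. Then two variables $x,y$ first occur in different orders in $u$ and $v$. After erasing the other variables, one side is equivalent under $\sim$ to $xy$ or $xyx$, and the other to $yx$ or $yxy$. Appending $y$ shows that $\mathcal E$ implies $xy\approx yxy$. Dually, if the reversed set is not left regular, then $\mathcal E$ implies $yx\approx yxy$. These two identities together imply commutativity. ∎

**Lemma 12.** *If $\mathcal E\supseteq\mathsf I$ is left regular, then $\mathrm{WP}(\mathcal E)$ is PSPACE-hard.*

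*Proof.* We reduce from the truth of closed quantified Boolean formulas [17]. We may assume prenex form, with each variable quantified once and with the matrix built from literals by $\wedge$ and $\vee$. Let $L$ be the set of these variables and their negations.

Introduce a unary connective $[l]$ for each $l\in L$. For $B\subseteq L$, define $B\Vdash\varphi$ by the usual clauses for $\wedge$ and $\vee$, together with
$$B\Vdash l\iff l\in B,\qquad B\Vdash[l]\varphi\iff B\cup\{l\}\Vdash\varphi.$$
This relation is monotone in $B$. Replace $\exists x\,\varphi$ by $[x]\varphi\vee[\neg x]\varphi$ and $\forall x\,\varphi$ by $[x]\varphi\wedge[\neg x]\varphi$, sharing the two copies of $\varphi$. The result $\Phi$ has linearly many distinct subformulas, and the original formula is true if and only if $\emptyset\Vdash\Phi$.

The alphabet consists of $L$, a letter $\bot$, and a letter $g_\varphi$ for every subformula $\varphi$ of $\Phi$. The *bodies* of a compound subformula are the following strings:

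- $g_\psi g_\chi$ for $\psi\wedge\chi$;
- $g_\psi$ and $g_\chi$ for $\psi\vee\chi$;
- $l\,g_\psi$ for $[l]\psi$.

Let $R$ consist of the equations
$$
\begin{aligned}
(\mathrm Q1)\quad& ll'\approx l'l,\qquad l\,g_\varphi\,l\approx l\,g_\varphi,\qquad l\bot\approx\bot&&\text{for }l,l'\in L\text{ and all }\varphi,\\
(\mathrm Q2)\quad& l\approx l\,g_l&&\text{for each subformula }l\in L,\\
(\mathrm Q3)\quad& u\approx g_\varphi\,u&&\text{for each body }u\text{ of }\varphi.
\end{aligned}
$$
We claim that $R\models_{\mathcal E}g_\Phi\bot\approx\bot$ if and only if $\emptyset\Vdash\Phi$.

For the "if" direction, let $z\in L^*$ have the set of letters $B$. By (Q1) and idempotency, $z\bot\approx\bot$, and $zl\approx z$ for $l\in B$. For such $l$ we also have $zg_\psi l\approx zlg_\psi l\approx zlg_\psi\approx zg_\psi$. Hence $zg_\psi z\approx zg_\psi$.

We show by induction on $\varphi$, for all $z$, that $B\Vdash\varphi$ implies $zg_\varphi\bot\approx\bot$. If $\varphi=l\in B$, then $zg_l\approx zlg_l\approx zl\approx z$, and we are done. If $\varphi$ is compound, then $zu\bot\approx\bot$ for some body $u$ of $\varphi$. For $\vee$ and $[l]$ this is the induction hypothesis, and for $\wedge$ it follows from
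$$zg_\psi g_\chi\bot\approx zg_\psi\,zg_\chi\bot\approx zg_\psi\bot\approx\bot.$$
By (Q3), we get $\bot\approx zg_\varphi u\bot$. Idempotency then gives
$$zg_\varphi\bot\approx zg_\varphi\,zg_\varphi u\bot\approx zg_\varphi u\bot\approx\bot.$$
The case $z=\lambda$, $\varphi=\Phi$ is the required equation.

For the "only if" direction, call a string *justified* if the following holds for each of its prefixes $y\,g_\varphi$ that does not contain $\bot$: the set $B$ of letters from $L$ occurring in $y$ satisfies $B\Vdash\varphi$. By monotonicity, only the first occurrence of each $g_\varphi$ matters. Being justified thus depends only on $\mathrm{ini}$, and it is preserved by $\sim_{\mathcal E}$.

It is also preserved by each equation of $R$, in both directions. This is clear for $l\bot\approx\bot$ and for applications to the right of a letter $\bot$. Every other equation contains no $\bot$ and has the same letters from $L$ on both sides. It therefore leaves the conditions on the surrounding letters unchanged. The two sides of an equation (Q1) impose the same conditions. The additional letter $g_l$ in (Q2) is preceded by $l$. The condition for the additional letter $g_\varphi$ in (Q3) follows from the conditions for the letters of its body.

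The string $\bot$ is justified. If $R\models_{\mathcal E}g_\Phi\bot\approx\bot$, then $g_\Phi\bot$ is justified too, which means that $\emptyset\Vdash\Phi$. ∎

**Theorem 13.** *Let $\mathcal E$ be a fixed finite set of identities that contains $xx\approx x$ and does not imply $x\approx\lambda$.*

*(i) If $\mathsf I$ implies every identity in $\mathcal E$, then $\mathrm{WP}(\mathcal E)$ and $\mathrm{SAT}(\mathcal E)$ are EXPSPACE-complete.*

*(ii) If $\mathcal E$ implies $xy\approx yx$, then $\mathrm{WP}(\mathcal E)$ is in P and $\mathrm{SAT}(\mathcal E)$ is NP-complete.*

*(iii) In all other cases, $\mathrm{WP}(\mathcal E)$ and $\mathrm{SAT}(\mathcal E)$ are PSPACE-complete.*

*Proof.* Part (i) is Theorem 9. In (iii), the upper bounds are given by Lemma 4(ii). The lower bound for $\mathrm{WP}(\mathcal E)$ follows from Lemmas 11 and 12, after reversing all strings if necessary. It transfers to $\mathrm{SAT}(\mathcal E)$ because PSPACE is closed under complement.

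Part (ii) is the familiar case of semilattices. Since $\mathcal E$ does not imply $x\approx\lambda$, the two sides of each identity contain the same variables. Hence $w\sim_{\mathcal E}w'$ if and only if $w$ and $w'$ contain the same letters. Given $R$, let $\mathrm{cl}(w)$ be the least set of letters that contains those of $w$ and, for each $u\approx v$ in $R$, contains all letters of $u$ exactly when it contains all letters of $v$. This set is computable in polynomial time and is preserved by derivations. Moreover, $w$ is equivalent modulo $R$ and $\mathcal E$ to the product of the letters in $\mathrm{cl}(w)$. Thus $R\models_{\mathcal E}s\approx t$ if and only if $\mathrm{cl}(s)=\mathrm{cl}(t)$.

Guessing $R$ as in the proof of Lemma 3 puts $\mathrm{SAT}(\mathcal E)$ in NP. For hardness, replace each variable $P$ of a propositional clause set by $a_P\approx\lambda$. Every $\mathcal E$-model induces a truth assignment. Conversely, every assignment is induced by the congruence that compares the sets of letters $a_P$ with $P$ false. ∎

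## 6 Related Work

Clauses over strings and the proposal to build in idempotency come from Kim [7]. The closest complexity result is the EXPSPACE-completeness of the uniform word problem for commutative semigroups [9]. Its proof uses counters with doubly exponential values, which idempotency destroys. Kapur [5] gives congruence closure algorithms for idempotency in the presence of associativity and commutativity. Word problems in varieties are surveyed by Kharlampovich and Sapir [6]. We know of no earlier determination of the complexity in cases (i) and (iii) of Theorem 13.

Earlier algorithms for idempotency without commutativity mainly concern free bands, that is, the case $R=\emptyset$. Green and Rees [4] proved that finitely generated bands are finite, and Siekmann and Szabó [14] gave a convergent conditional rewriting system. Radoszewski and Rytter [12] test equality in polynomial time. Cirpons and Mitchell [1] compute products and normal forms in polynomial time, and they mention finitely presented bands as a further goal. Klíma [8] proved that unification modulo associativity and idempotency is NP-complete. Steindl [16] used the functions $h_m$ to put the subpower membership problem for each finite band in NP. Lemma 4(ii) uses the same bound on their length.

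The upper bounds in Section 3 are direct applications of this structure theory. The new content is in the lower bounds, especially Lemma 7. Several of their ingredients are classical. The use of determinism to make backward steps harmless goes back to Post [11], and two commuting alphabets serve as coupled storage in Mihailova's construction [10]. The separators in a code follow the pattern of the Zimin words. The connective $[l]$ in Lemma 12 was suggested by the hypothetical reasoning behind the PSPACE-hardness of intuitionistic propositional logic [15].

## 7 Conclusion

This paper has determined the complexity of satisfiability for clauses over strings modulo each fixed finite set of identities that contains idempotency and does not collapse all strings. When the alphabet is part of the input, idempotency alone gives an EXPSPACE-complete problem. The space bound of Corollary 10(i) thus applies to every decision procedure based on superposition modulo idempotency, whatever its ordering and contraction rules. Since PSPACE is strictly contained in EXPSPACE, adding any identity that does not follow from idempotency provably lowers the complexity.

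The procedures of Section 3 search exhaustively, and a practical superposition calculus modulo idempotency remains to be designed. It is also natural to consider the weaker identity $xxx\approx x$, whose finitely generated models are again finite [4]. Theorem 9 shows that its word problem is EXPSPACE-hard, but we have no matching upper bound.

## References

[1] R. Cirpons and J. D. Mitchell. Polynomial time multiplication and normal forms in free bands. *Theoret. Comput. Sci.* 953, 2023. arXiv:2209.05334.

[2] J. A. Gerhard and M. Petrich. Certain characterizations of varieties of bands. *Proc. Edinburgh Math. Soc.* 31, 301–319, 1988.

[3] J. A. Gerhard and M. Petrich. Varieties of bands revisited. *Proc. London Math. Soc.* 58, 323–350, 1989.

[4] J. A. Green and D. Rees. On semi-groups in which $x^r=x$. *Proc. Cambridge Philos. Soc.* 48, 35–40, 1952.

[5] D. Kapur. Modularity and combination of associative commutative congruence closure algorithms enriched with semantic properties. *Log. Methods Comput. Sci.* 19(1), 2023. arXiv:2111.04793.

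[6] O. G. Kharlampovich and M. V. Sapir. Algorithmic problems in varieties. *Internat. J. Algebra Comput.* 5, 379–602, 1995.

[7] D. Kim. Equational theorem proving for clauses over strings. *Proc. LSFA 2022*, EPTCS, 2023. arXiv:2303.13257.

[8] O. Klíma. Unification modulo associativity and idempotency is NP-complete. *Proc. MFCS 2002*, LNCS 2420, 423–432, 2002.

[9] E. W. Mayr and A. R. Meyer. The complexity of the word problems for commutative semigroups and polynomial ideals. *Adv. Math.* 46, 305–329, 1982.

[10] K. A. Mihailova. The occurrence problem for direct products of groups. *Dokl. Akad. Nauk SSSR* 119, 1103–1105, 1958.

[11] E. L. Post. Recursive unsolvability of a problem of Thue. *J. Symbolic Logic* 12, 1–11, 1947.

[12] J. Radoszewski and W. Rytter. Efficient testing of equivalence of words in a free idempotent semigroup. *Proc. SOFSEM 2010*, LNCS 5901, 663–671, 2010.

[13] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. System Sci.* 4, 177–192, 1970.

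[14] J. Siekmann and P. Szabó. A Noetherian and confluent rewrite system for idempotent semigroups. *Semigroup Forum* 25, 83–110, 1982.

[15] R. Statman. Intuitionistic propositional logic is polynomial-space complete. *Theoret. Comput. Sci.* 9, 67–72, 1979.

[16] M. Steindl. The subpower membership problem for bands. *J. Algebra* 489, 529–551, 2017. arXiv:1604.01014.

[17] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *Proc. STOC 1973*, 1–9, 1973.
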